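# The Price of an Unknown Filter in Graph-Signal-to-Graph Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*—In graph-signal-to-graph matching (GS2GM), an attacker re-identifies the nodes of a hidden network by aligning filtered signals with a labeled reference graph. The existing attack uses the ordering of the filter's frequency responses but not their values. We determine, up to constants, the worst-case cost of this ignorance. We assume an isomorphic reference, white Gaussian excitations, Gaussian noise of fixed positive variance, and responses in $[0,1]$. Suppose that the graph has $N$ nodes, that the filter has at most $T$ coefficients, and that $m$ signals suffice when the filter is known. We give an exponential-time attack that, on every graph, needs only the ordering, $T$, and $O(m\min\{\sqrt T,(Nm)^{1/5}\})$ signals. We construct weighted graphs on which no attack does better, for all even $N$, $C\le T\le N$ and $m\ge C\log N$. In particular, for filters of unrestricted degree, $O(\log N)$ signals can suffice for an attacker who knows the filter but not the excitations, while $\Omega(N^{1/5})$ are necessary for one who knows the excitations and the ordering. For $m\ge CN^3\log N$, the largest possible cost, a factor of order $\sqrt N$, also occurs on unweighted graphs.**

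***Index terms*—** Network de-anonymization, graph signal processing, sample complexity, lower bounds, order-restricted inference.

## I. Introduction

Measurements taken at the nodes of an anonymized network carry the imprint of its topology. An adversary who holds a labeled copy of the network can use that imprint to recover the identities of the nodes. Liu, Scaglione and Peisert [1] formalized this threat as the GS2GM problem. Their attacker does not know the graph filter that generates the signals. It knows only how the frequency responses are ordered, for example that the filter is low-pass. This paper asks how close such an attacker can come to one who knows the filter.

### A. Related Work

De-anonymization from an observed topology [2] is well understood for correlated random graphs, where sharp thresholds are known [3]. Liu *et al.* [4] replaced the topology by graph signals and matched sample eigenvectors. The analysis in [1] bounds the error of this method through spectral gaps and an eigenvector margin $\rho$. Under conditions on these quantities, it reports sufficient sample sizes of order $N\log N$ for hidden excitations. For observed excitations, they range from $\log N$ for sparse filters to $N$ for dense ones. No lower bound is given.

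Han *et al.* [5] studied the alignment of two Gaussian samples with an unknown, unstructured covariance. They obtained minimax rates in Frobenius loss and identified a cost due to the unknown covariance. Those rates are worst-case over covariances, whereas our upper bound concerns exact recovery and compares the two attackers on each instance.

The closest statistical phenomenon appears in ranking. Mao *et al.* [6] proved a lower bound for deciding which of two noisy monotone vectors dominates the other. Pilliat *et al.* [7] showed that, in dimension $d$, the required squared separation is $d^{1/6}$ up to logarithms. Our exponent has the same origin, namely the square root of the effective dimension of isotonic regression. Here, however, there are up to $N!$ hypotheses, each monotone in a different eigenbasis, and no logarithm is lost.

We borrow several standard ideas. Sparse random priors are classical in signal detection and cone testing [8], [9]. Estimation by pairwise tests goes back to Le Cam and Birgé [10], and affine tests from saddle points are developed in [11]. One-sided local averages appear in confidence bands for monotone functions [12], and the isotonic risk bound that we rederive is known [13]. Robust asymmetry of random structures is studied in [14].

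### B. Our Contributions

Write
$$\kappa=\min\{\sqrt T,\ (Nm)^{1/5}\}.\tag{1}$$
In the Gaussian model of Section II, we prove the following.

- On every graph, if $m$ signals suffice with a known filter, then $O(m\kappa)$ suffice with a known ordering (Theorem 1). No spectral gap, margin or sparsity is assumed. The attack is not computationally efficient.
- For even $N$, $C\le T\le N$ and $m\ge C\log N$, there are weighted graphs on which $\Omega(m\kappa)$ signals are needed to label even one prescribed node reliably (Theorem 2). They satisfy the conditions of [1, Theorem 1] when all eigenvectors are used.
- For $T=N$ and $m\ge CN^3\log N$, the same lower bound holds on an infinite family of unweighted graphs (Theorem 3).

### C. Organization and Notations

Sections II and III give the model and the benchmark. Section IV presents the attack, Section V the lower bounds, and Section VI concludes. Proofs are in the appendices.

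We write $\langle A,B\rangle=\mathrm{tr}(A^TB)$, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean or spectral norm. Also, $i\wedge j=\min\{i,j\}$ and $i\vee j=\max\{i,j\}$. Positive constants $c,C$ may change between lines and, unless stated otherwise, depend only on the noise level $\nu$.

## II. System Model

### A. Graph Signal Model

The reference is an undirected, possibly weighted graph on $N$ nodes. Its Laplacian $L$ has orthonormal eigenvectors $v_i$ and eigenvalues $\gamma_i$. The hidden graph has Laplacian $P_\star LP_\star^T$ for an unknown permutation matrix $P_\star$. The signals are
$$z_s=P_\star h(L)P_\star^Tx_s+w_s,\qquad s=1,\dots,M,\tag{2}$$
where $h$ is a polynomial. All $x_s\sim\mathcal N(0,I)$ and $w_s\sim\mathcal N(0,\nu^2I)$ are independent, and $\nu>0$ is fixed and known.

### B. Ordering of the Frequency Responses

As in [1], the ordering of the responses is known, and we index the eigenpairs accordingly. Let $\mathcal H_T$ be the set of polynomials of degree less than $T$ that satisfy
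$$1\ge h(\gamma_1)\ge\dots\ge h(\gamma_N)\ge0$$
and take distinct values at distinct eigenvalues. A filter is *low-pass* if its responses decrease as the eigenvalue increases. By interpolation, $T=N$ places no further restriction on the responses.

## III. Problem Statement

We consider both scenarios of [1].

**Problem 1.** Estimate $P_\star$ from $L$ and $\{z_s\}$.

**Problem 2.** Estimate $P_\star$ from $L$ and $\{z_s,x_s\}$.

An estimate $\widehat P$ *succeeds* if $\widehat PL\widehat P^T=P_\star LP_\star^T$. It then labels correctly every node that is fixed by all automorphisms. We fix a set $\mathcal P$ containing one permutation for each distinct matrix $PLP^T$, and take $P_\star\in\mathcal P$.

**Definition 1.** The *informed sample complexity* $M_j^\circ(L,h)$ is the least $M$ for which an attacker who knows $h$ succeeds in Problem $j$ with probability at least $3/4$ for every $P_\star$.

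Clearly $M_2^\circ\le M_1^\circ$.

### A. A Common Formulation

Let $\mathcal K=\{g\in\mathbb R^N:1\ge g_1\ge\dots\ge g_N\ge0\}$ and
$$F_P(g)=\sum_i g_i\,Pv_iv_i^TP^T.$$
Given $n$ signals, define $f\in\mathcal K$ and a matrix $Y$ as follows.

- In Problem 1, $f_i=h(\gamma_i)^2$ and $Y=\frac1n\sum_s z_sz_s^T-\nu^2I$.
- In Problem 2, $f_i=h(\gamma_i)$ and $Y=\frac1{2n}\sum_s(z_sx_s^T+x_sz_s^T)$.

In both cases $\mathbb EY=F_{P_\star}(f)$. For symmetric $A$, the variable $\langle Y,A\rangle$ is, up to a constant, a Gaussian quadratic form with variance at most $C\|A\|_F^2/n$. The Hanson–Wright inequality [15] gives, for $u>0$,
$$\Pr\big(|\langle Y-\mathbb EY,A\rangle|\ge u\big)\le2\exp\Big(-cn\min\Big\{\frac{u^2}{\|A\|_F^2},\frac u{\|A\|}\Big\}\Big).\tag{3}$$

For a pair $P,Q$, put
$$D(g)=F_P(g)-F_Q(g),\qquad W_{ij}=(v_i^TP^TQv_j)^2.$$
The matrix $W$ is doubly stochastic. Hence, for $f,g\in\mathcal K$,
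$$\|D(g)\|_F^2=2\langle F_P(g),D(g)\rangle=\sum_{i,j}W_{ij}(g_i-g_j)^2,\tag{4}$$
$$\langle F_Q(f),D(g)\rangle=\sum_{i,j}W_{ij}g_if_j-\sum_jg_jf_j\le0.\tag{5}$$
The inequality follows from Birkhoff's theorem and the rearrangement inequality. We also have $\|D(g)\|\le1$.

### B. The Informed Attacker

Define
$$\Delta_Q=\|F_{P_\star}(f)-F_Q(f)\|_F,\qquad Z(u)=\sum_{Q\in\mathcal P\setminus\{P_\star\}}e^{-u\Delta_Q^2}.$$
The multiset of these distances does not depend on $P_\star$.

**Lemma 1.** There is $c_\circ=c_\circ(\nu)>0$ such that the following hold in Problem $j$, for every integer $m\ge1$.

i. If $M_j^\circ\le m$, then the $k$-th smallest of the numbers $\Delta_Q^2$, $Q\ne P_\star$, is at least $c_\circ\log(k+1)/m$.

ii. If $Z(c_\circ m)\le1/8$, then $M_j^\circ\le m$.

*Proof.* See Appendix A. □

By (4), $\Delta_Q^2\le N$. Part i with $k=N!-1$ therefore gives $M_j^\circ\ge c\log N$ on every graph with trivial automorphism group.

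## IV. An Attack That Uses Only the Ordering

### A. Two Ingredients

By (5), the contrast $\langle Y,D(g)\rangle$ has nonpositive mean when $Q$ is the truth, whatever the filter. The difficulty is to choose $g$ so that the mean is large when $P$ is the truth. The key observation is that $|f_i-f_j|$ is a *linear* function of $f$ on $\mathcal K$. A minimax argument then converts any guesses $\omega_{ij}$ for these differences into one contrast, even if the guesses are consistent with no filter.

**Lemma 2.** Fix $P,Q$ and real numbers $\omega_{ij}$, and let
$$\varphi(f)=\sum_{i,j}W_{ij}\big(2\omega_{ij}|f_i-f_j|-\omega_{ij}^2\big).$$
There is $g\in\mathcal K$ such that
$$4\langle F_P(f),D(g)\rangle-\|D(g)\|_F^2\ge\varphi(f)\quad\text{for all }f\in\mathcal K.\tag{6}$$

The guesses come from two estimates of $f$ whose biases have known signs. Put
$$d=\min\{T,(Nn)^{1/3}\}.$$

**Lemma 3.** Let $f$ be as in Section III-A, with $h\in\mathcal H_T$. Let $y^{(1)},y^{(2)}$ be independent vectors with mean $f$ and independent coordinates of variance at most $C/n$. From $y^{(1)}$, $L$, $T$ and $n$, one can compute matrices $A^+,A^-$ such that
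$$A^-f\le f\le A^+f\ \text{ entrywise},\qquad\|A^\pm\|\le C,\qquad\mathbb E\|A^\pm y^{(2)}-f\|^2\le Cd/n.$$

*Proofs.* See Appendix B. □

### B. Overview of the Attack

Split the signals into three batches of size $n=\lfloor M/3\rfloor$, with statistics $Y^{(1)},Y^{(2)},Y^{(3)}$. Set $\theta=1/(4\sqrt d)$.

- **Response estimation.** For each $P\in\mathcal P$, let $y_i^{(b)}=v_i^TP^TY^{(b)}Pv_i$ for $b=1,2$. Compute $f^\pm=A^\pm y^{(2)}$ by the rule of Lemma 3.
- **Contrast selection.** For each $Q\ne P$, apply Lemma 2 with
$$\omega_{ij}=\theta\,(f^+_{i\wedge j}-f^-_{i\vee j}).$$
Take the solution $g$ of least norm, and compute the score
$$\sigma_{PQ}=\langle Y^{(3)},D(g)\rangle-\tfrac18\|D(g)\|_F^2.$$
- **Node matching.** Output the $P$ for which $\sigma_{PQ}>\sigma_{QP}$ for all $Q\ne P$. If there is none, output any permutation.

### C. Success Probability Analysis

**Theorem 1.** For each $\varepsilon>0$ there is $C=C(\nu,\varepsilon)$ with the following property. Consider any graph, any ordering, any $h\in\mathcal H_T$, and $j\in\{1,2\}$. Let $m\ge1$ be an integer with $M_j^\circ(L,h)\le m$. If
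$$M\ge C\,m\min\{\sqrt T,(Nm)^{1/5}\},$$
then the attack succeeds in Problem $j$ with probability at least $1-\varepsilon$, for every $P_\star$.

*Proof.* See Appendix C. □

The attack does not use $m$. For filters of bounded degree, it is within a constant factor of the informed attacker on every instance.

## V. Lower Bounds

### A. Hard Instances

Call $(L,\mathcal F)$ an *$(m,M)$-hard instance* if the graph has trivial automorphism group and $\mathcal F$ is a finite family of low-pass filters, with responses in $[1/5,1]$, such that:

i. $M_1^\circ(L,h)\le m$ for every $h\in\mathcal F$.

ii. For every node and every attack on Problem 2 that knows $\mathcal F$ and uses at most $M$ signals, there are $h\in\mathcal F$ and $P_\star$ under which that node is labeled correctly with probability at most $0.51$.

The informed attacker in i does not see the excitations, while the attacker in ii does. A hard instance therefore gives a lower bound for both problems.

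**Theorem 2.** There are $c,C>0$, depending only on $\nu$, such that the following holds for all integers $N,T,m$ with $N$ even, $C\le T\le N$ and $m\ge C\log N$. There is an $(m,cm\kappa)$-hard instance with $\mathcal F\subset\mathcal H_T$ on a complete $N$-node graph with weights in $[1/2,3/2]$. Its Laplacian has simple spectrum, and the rows of the entrywise absolute value of its eigenvector matrix are distinct.

*Proof.* See Appendices D and E. □

Those rows are unit vectors. Their distinctness is thus exactly the condition $\rho>0$ of [1, Eq. (16)] when all $N$ eigenvectors are used.

**Theorem 3.** For infinitely many $N$, there is a connected unweighted $N$-node graph that admits an $(m,cm\sqrt N)$-hard instance with $\mathcal F\subset\mathcal H_N$ for every integer $m\ge CN^3\log N$.

*Proof.* See Appendices D and F. □

### B. Discussion

Theorems 1 and 2 show that the worst-case sample complexity with a known ordering is $\Theta(m\kappa)$ throughout the range of Theorem 2. By the remark after Lemma 1, that range covers, up to constants, every $m$ possible for an asymmetric graph. For $T=N$ we obtain:

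| Known filter | Known ordering, worst case |
|---|---|
| $m=\lceil C\log N\rceil$ | $\Theta(N^{1/5}\log^{6/5}N)$ |
| $C\log N\le m\le N^{3/2}$ | $\Theta(N^{1/5}m^{6/5})$ |
| $m\ge N^{3/2}$ | $\Theta(\sqrt N\,m)$ |

The construction explains the exponent. The graph has two halves, and exchanging them swaps $t$ pairs of eigenspaces that are adjacent in the ordering. Each has dimension about $N/t$. The filter separates only about $\sqrt t$ of these pairs, each by an amount $\eta$. An informed attacker knows which pairs, and needs $m\approx\sqrt t/(N\eta^2)$ signals. An attacker who does not know them needs $\sqrt t$ times as many. To fit the responses into $[0,1]$ in a fixed ordering we take $\eta\lesssim1/t$, which allows $t\approx(Nm)^{2/5}$.

**Remark 1.** The lower bounds apply to every attack, including those of [1]. They do not contradict the logarithmic rate reported there for sparse filters, since no sparsity is imposed on our filter matrices. The graphs of Theorem 3 have repeated eigenvalues.

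## VI. Conclusions

Under Gaussian signals and fixed noise, hiding the filter while revealing its ordering raises the attacker's sample requirement by a factor of order at most $\min\{\sqrt T,(Nm)^{1/5}\}$. This factor is attained on weighted graphs. We do not know whether unweighted graphs attain it when $m$ is logarithmic. The cost for polynomial-time attacks and its dependence on $\nu$ as $\nu\to0$ also remain open.

## Appendix A: Proof of Lemma 1

The Kullback–Leibler divergence of one observation under $Q$ from one under $P_\star$ is at most $C\Delta_Q^2$. In Problem 2 it equals $\Delta_Q^2/(2\nu^2)$. In Problem 1, the two covariances satisfy $\Sigma,\Sigma'\succeq\nu^2I$, and the symmetrized divergence is
$$\tfrac12\mathrm{tr}\big(\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\big)\le\Delta_Q^2/(2\nu^4).$$

Consider a successful informed attack with $m$ signals. Under $P_\star$, one of the $k$ nearest alternatives $Q$ is output with probability at most $1/(4k)$. Under $Q$, it is output with probability at least $3/4$. Data processing gives
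$$Cm\Delta_Q^2\ge\tfrac34\log(3k)+\tfrac14\log\tfrac14\ge\tfrac12\log(k+1),$$
which proves part i.

For part ii, maximize $\langle Y,F_Q(f)\rangle$ over $Q$, using all $m$ signals. By (3) and (4), a given $Q\ne P_\star$ scores at least as high as $P_\star$ with probability at most $2e^{-cm\Delta_Q^2}$. A union bound completes the proof. □

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* On $\mathcal K$ we have $|f_i-f_j|=f_{i\wedge j}-f_{i\vee j}$, so $\varphi$ is affine. Since $2\omega a-\omega^2\le a^2$, (4) gives $\varphi(f)\le\|D(f)\|_F^2$. The function
$$\Psi(g,f)=4\langle F_P(f),D(g)\rangle-\|D(g)\|_F^2-\varphi(f)$$
is continuous, concave in $g$ and affine in $f$. By (4), $\Psi(f,f)=\|D(f)\|_F^2-\varphi(f)\ge0$. As $\mathcal K$ is compact and convex, the minimax theorem [16] yields
$$\max_g\min_f\Psi=\min_f\max_g\Psi\ge0.\qquad\square$$

*Proof of Lemma 3.* If $d=T$, let $A^+=A^-$ be the orthogonal projection onto $\{(p(\gamma_i))_i:\deg p\le2T-2\}$. This space contains $f$ and has dimension less than $2T$, so all claims follow. Assume now that $d=(Nn)^{1/3}$.

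*Step 1: windows.* For $g\in\mathcal K$, let $\ell_i(g)$ be the largest $\ell\in\{1,2,4,\dots\}$ such that
$$\ell\le i\quad\text{and}\quad g_{i-\ell+1}-g_i\le(n\ell)^{-1/2}.$$
If $\ell_i(g)=\ell$, then either $i<2\ell$ or $g_{i-2\ell+1}-g_i>(2n\ell)^{-1/2}$. By telescoping, $\sum_{i\ge2\ell}(g_{i-2\ell+1}-g_i)\le2\ell$. So the number of indices with $\ell_i(g)=\ell$ is at most $2\ell+2\ell\sqrt{2n\ell}\le5\ell\sqrt{n\ell}$. Consequently,
$$\sum_i\frac1{\ell_i(g)}\le\sum_{\ell=1,2,4,\dots}\min\Big\{\frac N\ell,5\sqrt{n\ell}\Big\}\le Cd.\tag{7}$$

*Step 2: a pilot estimate.* Let $\bar y[a,b]$ be the average of $y^{(1)}_a,\dots,y^{(1)}_b$. The nonincreasing least-squares fit to $y^{(1)}$ has $i$-th entry
$$\min_{a\le i}\max_{b\ge i}\bar y[a,b]=\max_{b\ge i}\min_{a\le i}\bar y[a,b];$$
see [13]. Clip it to $[0,1]$ to obtain $\hat f\in\mathcal K$.

Put $\xi=y^{(1)}-f$, $\ell=\ell_i(f)$ and $a=i-\ell+1$. Then
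$$(\hat f_i-f_i)_+\le(n\ell)^{-1/2}+\max_{b\ge i}|\bar\xi[a,b]|.$$
Apply Doob's inequality to the intervals with lengths in $[2^k\ell,2^{k+1}\ell)$, and sum over $k\ge0$. This bounds the second moment of the maximum by $C/(n\ell)$. By (7), $\mathbb E\|(\hat f-f)_+\|^2\le Cd/n$. Reversing the indices and replacing $f$ by $1-f$ handles the negative part. Thus $\mathbb E\|\hat f-f\|^2\le Cd/n$.

*Step 3: one-sided averages.* Let $(A^+y)_i$ be the average of $y$ over the $\ell_i(\hat f)$ consecutive indices ending at $i$. Monotonicity gives $A^+f\ge f$. The vector $|A^+y|$ is dominated by the discrete Hardy–Littlewood maximal function of $y$, whose $\ell_2$ norm is at most $C\|y\|$. Hence $\|A^+\|\le C$. Finally,
$$A^+y^{(2)}-f=A^+(y^{(2)}-f)+(A^+-I)\hat f+(A^+-I)(f-\hat f).$$
Given $y^{(1)}$, each of the first two terms has mean squared norm at most $C\sum_i1/(n\ell_i(\hat f))\le Cd/n$. Step 2 bounds the third. The mirror construction, with windows starting at $i$, gives $A^-$. □

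## Appendix C: Proof of Theorem 1

We have $n/\sqrt d=\max\{n/\sqrt T,\ n^{5/6}N^{-1/6}\}$. So for any prescribed $C'$, a large enough constant in the theorem ensures
$$n\theta\ge C'm.\tag{8}$$

*Step 1: one event shared by all competitors.* For $P=P_\star$, the vectors $y^{(1)},y^{(2)}$ satisfy the hypotheses of Lemma 3. Their coordinates are independent because (2) decouples in the basis $\{P_\star v_i\}$. Below, $f^\pm$ are the estimates for this $P$. By Markov's inequality, there is $\Lambda=\Lambda(\nu,\varepsilon)\ge1$ such that the event
$$\mathcal E=\big\{4\|f^+-f\|^2+4\|f^--f\|^2\le R^2\big\},\qquad R^2=\Lambda d/n,$$
has probability at least $1-\varepsilon/2$.

*Step 2: the guesses are informative.* Fix $Q\ne P_\star$, write $\Delta=\Delta_Q$, and let $W,\omega,\varphi$ belong to the pair $(P_\star,Q)$. Then $\omega_{ij}=\theta(|f_i-f_j|+e_{ij})$, where
$$e_{ij}=(f^+-f)_{i\wedge j}-(f^--f)_{i\vee j}.$$
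Since $W$ is doubly stochastic, $\sum W_{ij}e_{ij}^2\le R^2$ on $\mathcal E$. With $X=\sum W_{ij}|f_i-f_j|e_{ij}$, we obtain on $\mathcal E$
$$\varphi(f)\ge2\theta(\Delta^2+X)-2\theta^2(\Delta^2+R^2).\tag{9}$$

We claim that
$$\Pr\big(\mathcal E\cap\{X<-\Delta^2/4\}\big)\le2\exp\big(-cn\theta\Delta^2/\sqrt\Lambda\big).\tag{10}$$
On $\mathcal E$, Cauchy–Schwarz gives $|X|\le\Delta R$, so the event is empty if $\Delta\ge4R$. Otherwise, $\Delta<4R\le\sqrt\Lambda/\theta$. In that case put
$$\alpha_k=\sum_{i\wedge j=k}W_{ij}|f_i-f_j|,\qquad\beta_k=\sum_{i\vee j=k}W_{ij}|f_i-f_j|.$$
The entries of $W$ in each sum total at most $2$, so $\|\alpha\|^2,\|\beta\|^2\le2\Delta^2$. Both vectors are nonnegative, and $A^-f\le f\le A^+f$. Therefore
$$X=\alpha^T(f^+-f)-\beta^T(f^--f)\ge\zeta^T(y^{(2)}-f),\qquad\zeta=(A^+)^T\alpha-(A^-)^T\beta.$$
The vector $\zeta$ depends only on the first batch, and $\|\zeta\|\le C\Delta$. Apply (3) to the second batch with $A=F_{P_\star}(\zeta)$, both of whose norms are at most $C\Delta$. This gives
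$$\Pr(X<-\Delta^2/4)\le2\exp(-cn\min\{\Delta^2,\Delta\}).$$
Since $\min\{\Delta^2,\Delta\}\ge\theta\Delta^2/\sqrt\Lambda$, (10) follows.

On $\mathcal E\cap\{X\ge-\Delta^2/4\}$, inequality (9) and $\theta\le1/4$ give
$$\varphi(f)\ge\theta\Delta^2-\frac\Lambda{8n}\ge\frac{\theta\Delta^2}2.\tag{11}$$
The last step holds for large $C'$, by (8) and the bound $\Delta^2\ge c/m$ of Lemma 1.

*Step 3: comparing scores.* Condition on the first two batches, and suppose that (11) holds. Let $u=\theta\Delta^2/16$ and $\Xi=Y^{(3)}-\mathbb EY^{(3)}$. Let $D$ and $D'$ be the contrast matrices chosen for $(P_\star,Q)$ and $(Q,P_\star)$. By (6) and (5), respectively,
$$\sigma_{P_\star Q}\ge2u+\tfrac18\|D\|_F^2+\langle\Xi,D\rangle,\qquad\sigma_{QP_\star}\le\langle\Xi,D'\rangle-\tfrac18\|D'\|_F^2.$$
We have $\|D\|\le1$ and $(u+\|D\|_F^2/8)^2\ge u\|D\|_F^2/2$, and likewise for $D'$. By (3), $\sigma_{P_\star Q}>u>\sigma_{QP_\star}$ except with probability $4e^{-cnu}$.

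Summing over $Q$ and using Lemma 1.i and (8), the failure probability is at most
$$\frac\varepsilon2+6Z\big(cn\theta/\sqrt\Lambda\big)\le\frac\varepsilon2+6\sum_{k\ge1}(k+1)^{-cC'/\sqrt\Lambda}.$$
This is at most $\varepsilon$ for large $C'$. □

## Appendix D: A Masking Lemma

Both constructions start from symmetric matrices $H_0,E_1,\dots,E_t$. The $E_k$ have mutually orthogonal ranges and satisfy
$$\|E_k\|_F^2=a:=\frac{C_1}{m\sqrt t},\tag{12}$$
where $C_1=C_1(\nu)$ is a large constant. For $S\subset\{1,\dots,t\}$, put $H_S=H_0+\sum_{k\in S}E_k$. Call $S$ *typical* if $\sqrt t/2\le|S|\le2\sqrt t$. For typical $S$,
$$C_1/(2m)\le\|H_S-H_0\|_F^2\le2C_1/m.\tag{13}$$

**Lemma 4.** Suppose that $t\ge10^6$, that $Ma\le10^{-5}\nu^2$, and that the permutation $P$ commutes with $H_0$. Then there is a prior on typical sets under which the Problem 2 data generated by $H_S$ and by $PH_SP^T$ have laws at total variation distance less than $1/50$.

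*Proof.* Assume $M\ge1$. First include each $k$ in $S$ independently with probability $t^{-1/2}$. Let $\mathcal L_S$ be the likelihood ratio of $H_S$ against $H_0$. Integrating over the noise and then over the excitations gives
$$\mathbb E_0[\mathcal L_S\mathcal L_{S'}]=\mathbb E\exp\Big(\nu^{-2}\sum_{k\in S\cap S'}\sum_s\|E_kx_s\|^2\Big)=\prod_{k\in S\cap S'}\det\big(I-2E_k^2/\nu^2\big)^{-M/2}.$$
Since $-\frac12\log(1-2x)\le2x$ on $[0,1/4]$, each factor is at most $e^{2Ma/\nu^2}$. Averaging over independent $S,S'$ shows that the mixture has $\chi^2$ divergence from the law under $H_0$ at most
$$\big(1+(e^{2Ma/\nu^2}-1)/t\big)^t-1<10^{-4}.$$
Its total variation distance from that law is thus below $0.005$.

By Chebyshev's inequality, conditioning $S$ to be typical changes the mixture by at most $4/\sqrt t\le0.004$. The same bounds hold for the matrices $PE_kP^T$, with the same $H_0$. The triangle inequality finishes the proof. □

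Under the hypotheses of Lemma 4, take $P_\star$ uniform on $\{I,P\}$. A node moved by $P$ is then labeled correctly with average probability less than $0.51$. By (12), this gives property ii of a hard instance for such a node whenever $M\le cm\sqrt t$.

For property i, note that (4) implies
$$\|H^2-PH^2P^T\|_F\ge\tfrac12\|H-PHP^T\|_F\quad\text{when }I/4\preceq H\preceq I.$$
By Lemma 1.ii, it therefore suffices to show, for typical $S$, that
$$\sum_{P\ne I}\exp\Big(-\frac{c_\circ m}4\|H_S-PH_SP^T\|_F^2\Big)<\frac18.\tag{14}$$

Both the resulting bound $Z(c_\circ m)<1/8$ and the bound in Lemma 4 are strict, and both quantities are continuous in the filter matrices. It is thus enough to find a Laplacian $L$ and admissible filters $h_S$ with $h_S(L)$ arbitrarily close to $H_S$. By (14), no $P\ne I$ then commutes with $h_S(L)$, so the automorphism group is trivial.

## Appendix E: Proof of Theorem 2

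Let $N=2q$, and let $J$ exchange the two halves of $\mathbb R^q\oplus\mathbb R^q$. For a permutation $P$, let $\delta(P)$ be its Hamming distance to the set $\{I,J\}$.

**Lemma 5.** There is an absolute $c_0\in(0,1)$ such that, for all large $q$ and all integers $1\le t\le c_0q$, some symmetric $q\times q$ matrix $B$ has the following properties.

i. $B\mathbf 1=\frac56\mathbf 1$. On $\mathbf 1^\perp$, $B$ has at most $t+601$ distinct eigenvalues. They lie in $[1/4,3/4]$ and are at least $c_0/t$ apart. At least $t$ of them have multiplicity $\ell=\lfloor c_0q/t\rfloor$.

ii. $B$ has an orthonormal eigenbasis $u_1,\dots,u_{q-1}$ of $\mathbf 1^\perp$ in which the entries of $u_1$ have distinct absolute values.

iii. The matrix $H_0=B\oplus B$ satisfies $\|H_0-PH_0P^T\|_F\ge\sqrt{\delta(P)}/64$ for all $P$.

*Proof.* Let $G$ be symmetric, with independent $\mathcal N(0,1/q)$ entries on and above the diagonal. Put $\widetilde G=G\oplus G$. Write each node as a pair (index, half), and fix $P$. Suppose that $n_1$ nodes change their index, $n_2$ are fixed, and $n_3$ change only their half. Then $\delta=\delta(P)=n_1+\min\{n_2,n_3\}$.

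Each position of $\widetilde G$ holds either a variable $G_{ab}$ or zero. Call a position *mismatched* if its image under $P$ holds a different symbol. If a node changes its index from $a$ to $a'$, then the $q-1$ positions in its row that hold $G_{ab}$ with $b\ne a'$ are mismatched. So are the $2n_2n_3$ positions that pair a fixed node with a node that changes only its half.

There are thus at least $(q-1)n_1+2n_2n_3\ge(q-1)\delta/2$ mismatches. Indeed, if $n_1\ge q$, then $n_1\ge\delta/2$. Otherwise $n_2+n_3>q$, and so $2n_2n_3\ge q\min\{n_2,n_3\}$.

It follows that $V=\|\widetilde G-P\widetilde GP^T\|_F^2$ has mean at least $\delta/4$. It is a positive semidefinite quadratic form in standard Gaussians, with eigenvalues at most $\lambda=16/q$. Such a form satisfies $\Pr(V\le\mathbb EV/2)\le e^{-\mathbb EV/(16\lambda)}$ [17, Lemma 1]. At most $2N^\delta$ permutations have a given value of $\delta$. Hence, with probability $1-o(1)$,
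$$\|\widetilde G-P\widetilde GP^T\|_F^2\ge\delta(P)/8\quad\text{for all }P.\tag{15}$$

Let $\Pi=I-\mathbf 1\mathbf 1^T/q$. With probability $1-o(1)$, we also have $\|G\|\le3$ and $\|G\mathbf 1\|_\infty\le2\sqrt{\log q}$. Every row of $G-\Pi G\Pi=G(I-\Pi)+(I-\Pi)G\Pi$ then has norm $o(1)$. The restriction of $\Pi G\Pi$ to $\mathbf 1^\perp$ has a density, so its eigenvectors $u_i$ almost surely avoid the hyperplanes $u(a)=\pm u(b)$, $a\ne b$. Fix a $G$ with all these properties.

Round the eigenvalues of this restriction down to multiples of $1/100$. There are at most $601$ resulting levels, so one has multiplicity at least $(q-1)/601\ge t\ell$. Choose $t$ disjoint groups of $\ell$ eigenvectors at that level, and raise the eigenvalue of the $k$-th group by $k/(100(t+1))$. Call the resulting matrix $G'$, with $G'\mathbf 1=0$. Then $\|G'-\Pi G\Pi\|\le1/100$. Set
$$B=\tfrac12I+\tfrac1{16}G'+\tfrac1{3q}\mathbf 1\mathbf 1^T.$$
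Properties i and ii hold if $c_0$ is small.

For large $q$, the rows of $E=16B-8I-G$ have norm at most $1/50$. The matrix $\widetilde E=E\oplus E$ commutes with $J$. So $\widetilde E-P\widetilde EP^T$ is supported on the union of $\delta$ rows and $\delta$ columns, and its Frobenius norm is at most $\sqrt{2\delta}/25$. Since $1/\sqrt8-\sqrt2/25>1/4$, property iii follows from (15). □

*The filter matrices.* We choose $C_1$ large, then $c_1$ small, and then the constant $C$ of the theorem large. Put $t=\lfloor c_1\kappa^2\rfloor$. Then $10^6\le t\le c_0q$ and $4t+2408\le T$.

Let $\Pi_1,\dots,\Pi_t$ project onto $t$ of the eigenspaces of multiplicity $\ell$ in Lemma 5. Define $E_k=\eta(\Pi_k\oplus0)$ with $\ell\eta^2=a$. Since $\ell\ge c_0q/(2t)$ and $t^{5/2}\le c_1^{5/2}Nm$,
$$\eta^2\le\frac{2C_1\sqrt t}{c_0mq}\le\Big(\frac{c_0}{2t}\Big)^2.\tag{16}$$

The permutation $J$ commutes with $H_0$ and moves every node. So Lemma 4 applies to every node, for $M\le cm\kappa$.

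To verify (14), let $S$ be typical. For $P=J$,
$$\|H_S-JH_SJ^T\|_F^2=2|S|a\ge C_1/m.$$
For $P\notin\{I,J\}$, Lemma 5.iii and (13) give $\|H_S-PH_SP^T\|_F\ge\sqrt{\delta(P)}/128$, since $m$ is large. The sum in (14) is therefore at most
$$e^{-c_\circ C_1/4}+\sum_{\delta\ge1}2N^\delta e^{-c_\circ m\delta/2^{16}}.$$
This is less than $1/8$ when $m\ge C\log N$.

*The graph.* List the following subspaces as $\mathcal U_0,\dots,\mathcal U_r$. Begin with the span of $(\mathbf 1,\mathbf 1)$ and then that of $(\mathbf 1,-\mathbf 1)$. Next take the eigenvalues of $B$ on $\mathbf 1^\perp$ in decreasing order. For each, list its eigenspace in the first half and then its eigenspace in the second half. Thus $r+1\le2t+1204$. Each $H_S$ acts on $\mathcal U_j$ as a scalar $b_{S,j}\in[1/4,5/6]$. By (16), this scalar is nonincreasing in $j$.

Put $\mu_0=0$ and $\mu_j=N+j/(4r)$ for $j\ge1$. For small $\tau>0$, Hermite interpolation gives polynomials $h_S$ of degree at most $2r+1<T$ with
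$$h_S(\mu_j)=b_{S,j}-\tau j,\qquad h_S'(\mu_j)=-1.$$
Let $L$ have the eigenvectors $(\mathbf 1,\pm\mathbf 1)/\sqrt N$, $(u_i,0)$ and $(0,u_i)$. Give $\mathcal U_0$ the eigenvalue $0$. For $j\ge1$, give the eigenvectors in $\mathcal U_j$ distinct eigenvalues within $\tau'$ of $\mu_j$.

For $\tau'$ small enough, $L$ has simple spectrum, and each of the finitely many $h_S$ is strictly decreasing on that spectrum. Moreover, $h_S(L)\to H_S$ as $\tau'\to0$ and then $\tau\to0$.

We have $L\mathbf 1=0$ and $\|L-(NI-\mathbf 1\mathbf 1^T)\|\le1/2$. So $L$ is the Laplacian of a complete graph with weights in $[1/2,3/2]$. By Appendix D, $\mathcal F=\{h_S:S\text{ typical}\}$ gives the required hard instance.

Finally, the absolute entries of $(u_1,0)$ and $(0,u_1)$ distinguish nodes within each half. Nodes in different halves are distinguished too, since every node of the first half is in the support of some $(u_i,0)$. □

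## Appendix F: Proof of Theorem 3

*A gadget with separated eigenvalues.* By [18], there is a Steiner triple system on some fixed number $v\ge100$ of points with trivial automorphism group. Let $\Gamma$ be the graph on its $b=v(v-1)/6$ triples, in which intersecting triples are adjacent.

Pairwise intersecting triples with no common point number at most seven. The maximum cliques of $\Gamma$ therefore correspond to the points, and $\Gamma$ is asymmetric. It is strongly regular of degree $3(v-3)/2$. Its nonzero Laplacian eigenvalues are $v$, with multiplicity $v-1$, and $3(v-1)/2$.

Take the connected threshold graph on $t+1$ vertices whose degrees are $1,\dots,t$, with one value repeated. Its Laplacian eigenvalues are integers [19]. Replace one of the two vertices of equal degree by the complement of $\Gamma$, and replace every other vertex by $\Gamma$. Join two copies completely whenever the original vertices were adjacent. Call the resulting connected graph $\mathcal G_0$, with Laplacian $L_0$.

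The degree of a node determines its copy, so $\mathcal G_0$ is asymmetric. Vectors that are constant on each copy give eigenvalues divisible by $b$. Vectors of sum zero supported on a copy of original degree $k$ give eigenvalues $bk+\mu$. Here $\mu\in\{v,3(v-1)/2\}$ for $\Gamma$, and $b-\mu$ lies in that set for the complement. Distinct eigenvalues of $L_0$ therefore differ by more than $6$. For $k=1,\dots,t$, the eigenvalue $bk+v$ has multiplicity $v-1$. Let $\Pi_k$ be its eigenprojection.

*The graph and filters.* Let $L_1$ be the Laplacian of a connected asymmetric graph on six vertices. Its eigenvalues lie in $[0,6]$. Our graph is the Cartesian product, with
$$L=L_0\otimes I_6+I\otimes L_1,\qquad N=6b(t+1).$$
Take $t\ge10^6$, and set
$$H_0=\tfrac34I-\tfrac1NL_0\otimes I_6,\qquad E_k=-\eta\,\Pi_k\otimes L_1,$$
with $\eta>0$ determined by (12). For $m\ge CN^3\log N$, we have $\eta\le1/N$.

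Each eigenvalue of $L$ is, in a unique way, the sum of an eigenvalue of $L_0$ and one of $L_1$. Hence $H_S$ is a function of $L$. This function is nonincreasing on the spectrum, because $6\eta$ is smaller than the gaps of $H_0$. Its values lie in $[1/4,3/4]$. For small $\tau>0$, interpolation gives a low-pass $h_S\in\mathcal H_N$ with $h_S(L)=H_S-\tau L$.

*Verification.* The matrix $L_0\otimes I_6$ is the Laplacian of six disjoint copies of $\mathcal G_0$. So the permutations commuting with $H_0$ are exactly the $720$ matrices $I\otimes Q$. One of them moves every node, and Lemma 4 applies for $M\le cm\sqrt N$.

Let $S$ be typical. If $P=I\otimes Q$ with $Q\ne I$, then
$$\|H_S-PH_SP^T\|_F^2=|S|\,a\,\frac{\|L_1-QL_1Q^T\|_F^2}{\|L_1\|_F^2}\ge\frac{cC_1}m.$$
For every other $P\ne I$, the integrality of the entries of $L_0$ gives $\|H_0-PH_0P^T\|_F\ge1/N$. By (13), $\|H_S-PH_SP^T\|_F\ge1/(2N)$. The sum in (14) is thus at most
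$$720e^{-cC_1}+N!\,e^{-cm/N^2}<1/8,$$
provided $C_1$ and then $C$ are large. Appendix D completes the proof. □
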